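# Independent Support Identifies Discrete Factors: A Finite-Sample Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causally disentangled factors have independent support, but for continuous factors this property does not identify them under nonlinear mixing. We show that it does identify finely spaced discrete factors. The factors may be dependent, and the mixing map is only required to be invertible with bounded smoothness. We also determine the sample complexity. With $d$ factors, about $N$ values per factor, and smoothness $\alpha>1$, the critical sample size for exact recovery is $N^{\gamma}$, where $\gamma=\max\{d/\alpha,\ 1/2+d/(2\alpha)\}$. For approximate recovery it is $N^{\min\{\gamma,d/2\}}$. Both exponents are minimax optimal. When $\alpha>d$, an unlabeled sample smaller than the number of values of a single factor suffices to disentangle all combinations of values exactly.

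## 1 Introduction

Unsupervised disentanglement seeks the factors that generated a dataset. In images of an object, for example, these may be its position, size and hue. The factors can be correlated through an unobserved common cause, so statistical independence is not a reliable guide to finding them.

Wang and Jordan (2021) proposed a different guide. Starting from the causal definition of Suter et al. (2019), they showed that, under positivity, disentangled factors have *independent support*: every combination of values can occur. They measured this property with the independence-of-support score (IOSS). They also claimed that it identifies the factors up to permutation and coordinate-wise maps.

Ghosh et al. (2022) refuted this claim by twisting the interior of a square. The revised theorem of Wang and Jordan assumes, among other things, that the map between two representations has a constant dependency graph. Ghosh et al. observed that it is unclear what this assumption says about the data-generating process, or whether it can be tested.

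The counterexample uses continuous factors, whereas the benchmarks on which IOSS was evaluated are generated from finite grids. We prove that the original claim holds for sufficiently fine grids and maps of bounded smoothness. A quantitative form of the constant dependency graph then follows from a condition that can be checked on unlabeled data.

This raises a second question. A grid with $N$ values per factor has $N^d$ points, and a small sample from it resembles a sample from the unidentifiable continuous model. How large must the sample be before identification becomes possible? Our main results give the exponent of $N$ in every regime.

| Smoothness | Approximate recovery | Exact recovery |
|---|---|---|
| $1<\alpha\le2$ | $d/2$ | $d/\alpha$ |
| $2\le\alpha\le d$ | $d/\alpha$ | $d/\alpha$ |
| $\alpha\ge d$ | $1/2+d/(2\alpha)$ | $1/2+d/(2\alpha)$ |

For $\alpha\ge2$ the transition is abrupt. Below the critical exponent, no method can guarantee even approximate recovery. Above it, every smooth encoder that passes three checks on the sample is exactly disentangled. With $d=4$ and $\alpha=8$, the transition occurs at $N^{3/4}$ observations, out of $N^4$ combinations.

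**Related work.** Our results connect three lines of research.

*Independent support.* Unrestricted continuous models are not identifiable (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Roth et al. (2023) developed independent support as a training criterion. Existing guarantees restrict the form of the mixing map, to linear maps (Cruces, 2010), polynomials (Ahuja et al., 2023), or a class of maps with orthogonal Jacobian columns (Simon et al., 2026). We impose no such form.

*Singularities of the latent distribution.* The closest theorem is due to Barin-Pacela et al. (2024). They allow general diffeomorphisms and recover bins of continuous factors whose density jumps along connected axis-aligned hypersurfaces. Their theorem concerns the population distribution and explicitly does not address discrete factors. Manring and Huang (2026) use kinks in the densities of independent sources under analytic mixing. In our setting the support need not contain any hypersurface, and most factor values may be absent from the sample.

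*Discrete factors.* Behr and Munk (2017) study linear mixtures over finite alphabets, and Zhang et al. (2026) identify discrete variables from measurement structure. Hsu et al. (2023) found that scalar codebooks and strong regularization improve disentanglement, and conjectured that the most parsimonious such model is close to the true one. We prove a version of this statement with an added IOSS constraint. Locatello et al. (2020) learn from pairs known to share factor values. Our learner is not told which pairs do.

**This paper.** Sections 2.1 and 2.2 define the model and the checks. Section 2.3 states the identifiability results, and Section 2.4 states the matching lower bounds. Section 3 discusses their limits. All proofs are in the supplementary materials.

## 2 Unsupervised Representation Learning: Discrete Factors

### 2.1 Defining Disentanglement with Discrete Factors

Fix $d\ge2$, $\alpha>1$, $L\ge1$ and $\kappa\in(0,1]$. Let $Q=[0,1]^d$ and $p=\lceil\alpha\rceil-1$. For a map $F$, let $\|F\|_\alpha$ be the largest of the sup norms of $DF,\dots,D^pF$ and the $(\alpha-p)$-Hölder constant of $D^pF$. Derivatives are measured in operator norm.

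**Definition 1 (Discrete factor model).** A model with resolution $N\in\mathbb N$ and tolerance $\sigma\ge0$ is a law for $(Z,X)$ with the following properties.

1. *(Discreteness.)* Each $Z_j$ lies in a finite set of *levels* $A_j\subset[-\sigma,1+\sigma]$. Distinct levels are at least $\kappa/N$ apart, and every closed subinterval of $[0,1]$ of length $1/N$ contains a level.
2. *(Positivity.)* $P(Z=z)\ge\kappa N^{-d}$ for every $z$ in the grid $A=(A_1\times\dots\times A_d)\cap Q$.
3. *(Smooth mixing.)* $|X-F(Z)|\le\sigma/N$, where $F:\mathbb R^d\to\mathbb R^m$ has a left inverse $f^*:\mathbb R^m\to\mathbb R^d$ on $[-\sigma,1+\sigma]^d$, and $\|F\|_\alpha,\|f^*\|_\alpha\le L$.

The levels, their joint law and both maps are unknown. When $\sigma=0$, the data are noiseless and $Z$ has independent support. A positive $\sigma$ allows bounded noise and missing combinations in a thin margin.

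Condition 2 is a quantitative form of the positivity used by Wang and Jordan. It holds, for example, if the factors are independent given an arbitrary confounder and each level has conditional probability at least $\kappa^{1/d}/N$.

**Definition 2 (Recovery of the factors).** An encoder $f:\mathbb R^m\to\mathbb R^d$ is *$\varepsilon$-disentangled* if there are a permutation $\pi$ and monotone functions $q_1,\dots,q_d$ such that
$$|Z_j-q_j(f_{\pi(j)}(X))|\le\varepsilon,\qquad j=1,\dots,d,$$
almost surely on $\{Z\in Q\}$. It is *exactly disentangled* if this holds with $\varepsilon=0$.

This requirement covers every point of the grid, including those absent from the training data.

### 2.2 Measuring Disentanglement in a Sparse Sample

For a compact set $S\subset\mathbb R^d$, let $\mathrm{IOSS}(S)$ be the Hausdorff distance between $S$ and the product of its coordinate projections. We omit the standardization of coordinates, which for the encoders below changes the score by a constant factor at most.

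A sparse sample can only verify independent support at a coarse scale. At the fine scale, we ask that any two encoded values be either tied or clearly separated. Put $b=\kappa/(2L^2)$.

**Definition 3 (Admissible encoders).** Given $\tau>0$ and data $X_1,\dots,X_n$, an encoder with $\|f\|_\alpha\le L$ is *admissible* if it passes three checks.

1. *(Informativeness.)* $|f(X_a)-f(X_{a'})|\ge|X_a-X_{a'}|/L-\tau$ for all $a,a'$.
2. *(Independent support.)* $\mathrm{IOSS}(\{f(X_1),\dots,f(X_n)\})\le\tau$.
3. *(No near misses.)* $N|f_i(X_a)-f_i(X_{a'})|\notin(\tau,b)$ for all $i,a,a'$.

The first check holds if an $L$-Lipschitz decoder reconstructs the sample accurately. The third holds if each coordinate stays within $\tau/(2N)$ of a scalar codebook with spacing at least $(b+\tau)/N$.

Neither of the last two checks can be dropped. On an equally spaced grid, the shear $(z_1+z_2,z_2)$ has no near misses but has a large IOSS. A smooth twist of the interior has population IOSS of order $1/N$ but creates near misses.

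### 2.3 Learning Disentangled Representations with Independent Support

The learning rule is to return any admissible encoder. Define
$$\gamma=\max\Big\{\frac d\alpha,\ \frac12+\frac d{2\alpha}\Big\}.$$

**Theorem 4 (Identifiability from a sparse sample).** For every $\eta>0$ there is $\tau_0=\tau_0(d,\alpha,L,\kappa,\eta)>0$ with the following property. For $0<\tau\le\tau_0$ and $\varepsilon>0$ there is a constant $C$, independent of $m$, such that the statements below hold for $n$ i.i.d. observations from any model with $N\ge C$ and $\sigma\le\tau/(8dL^2)$.

(a) If $n\ge CN^{\min\{\gamma,d/2\}}$, then with probability at least $1-\varepsilon$, the encoder $f^*$ is admissible and every admissible encoder is $\varepsilon$-disentangled.

(b) If $n\ge N^{\gamma+\eta}$, then with probability at least $1-\varepsilon$, the encoder $f^*$ is admissible and every admissible encoder is exactly disentangled.

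Appendices A and B give the proof. To see the idea, suppose an encoded coordinate equals $z_1+sz_2$ in some region, with $s$ small but nonzero. As $z_2$ runs through its levels, the coordinate moves in steps of about $s/N$, and these steps create near misses. So the entries of the Jacobian of $f\circ F$ must avoid a band of small values. Independent support makes the Jacobian nearly diagonal at a corner of the cube, up to permutation. By continuity, the off-diagonal entries cannot cross the band, and they stay small everywhere.

The exponents come from making this argument uniform over encoders. A fixed entangled encoder avoids near misses with probability at most $\exp(-c\min\{n,n^2/N\})$, and there are $\exp(CN^{d/\alpha})$ encoders at precision $1/N$. Balancing these gives $\gamma$. Alternatively, at $n\approx N^{d/2}$ the sample begins to contain nearby grid points, which expose all entangled encoders at once.

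Exact recovery needs more work. An encoder could slip by one level across a thin wall and mislabel half of the grid, while creating very few near misses. Appendix B excludes such walls by repeatedly shortening the description of the encoder.

Letting $n\to\infty$ gives the population statement.

**Corollary 5 (Independent support $\Rightarrow$ Disentanglement).** There are $\tau>0$ and $N_0$, depending only on $d,\alpha,L,\kappa$, with the following property. Let $\sigma=0$ and $N\ge N_0$. Suppose $\|f\|_\alpha\le L$ and $|f(x)-f(x')|\ge|x-x'|/L$ on the support of $X$. If the support of $f(X)$ has IOSS at most $\tau/N$, then $f$ is exactly disentangled. If $f(X)$ has independent support, then up to permutation each $f_j(X)$ is a strictly monotone function of $Z_j$.

The proof is in Appendix C. A relation between $N$ and $L$ is necessary, because every permutation of a finite grid extends to a diffeomorphism of $\mathbb R^d$.

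### 2.4 How Many Observations Does Disentanglement Need?

We next consider arbitrary estimators, with no restriction on the encoder they return.

**Theorem 6 (Lower bounds).** Let $m=d$ and $L\ge2$, and let $\kappa$ be at most a small absolute constant. There is $\varepsilon_0=\varepsilon_0(d,\alpha)>0$ such that the following hold as $N\to\infty$.

(a) Fix $\sigma,\eta>0$ and let $n\le N^{\min\{\gamma,d/2\}-\eta}$. For every estimator there is a model under which its output is $\varepsilon_0$-disentangled with probability at most $1/2+o(1)$.

(b) Fix $\sigma\ge0$ and let $n=o(N^{d/\alpha})$. For every estimator there is a model under which its output is exactly disentangled with probability at most $1/2+o(1)$.

We have $\gamma\le d/2$ when $\alpha\ge2$, and $\gamma=d/\alpha$ when $\alpha<2$. Theorems 4 and 6 therefore establish the whole table.

The proof of (a), in Appendix D, bends the level surfaces of one factor at random on many scales. The sample then becomes indistinguishable from one in which that factor is continuous. In this sense, the impossibility results for continuous factors extend to discrete factors up to the critical sample size.

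## 3 Discussion

For finely spaced discrete factors, independent support is sufficient for disentanglement as well as necessary. The information comes from repeated factor values, and the smoothness of the mixing map determines how many repetitions are needed.

The results have several limits. They are statistical, and we give no efficient algorithm for finding an admissible encoder. The constants are not explicit, so the theorems do not certify a particular benchmark. The number of factors is known, the factors have comparable resolutions, and the noise is below the level spacing. Finally, the bounds match in the exponent only, and Theorem 6(a) requires a positive tolerance, although that tolerance may be arbitrarily small.

# Supplementary Materials

Constants $c,C$ may change between lines. They depend on the fixed parameters, but never on $N$, $n$ or the model. We always take $N$ large. Write $\tilde n=\min\{n,n^2/N\}$ and $h=f\circ F$. The chain rule gives $\|h\|_\alpha\le L_1$ for some $L_1=L_1(\alpha,L)\ge1$.

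We use three standard facts.

- **Counting.** A closed subinterval of $[0,1]$ of length $\ell\ge1/N$ contains at least $\ell N/2$ levels of each factor.
- **Entropy.** The functions on $Q$ with $\|u\|_\alpha\le L_1$ and $u(0)=0$ have a sup-norm $\delta$-net of size $\exp(C\delta^{-d/\alpha})$. This is the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- **Interpolation.** For any smoothness order $\beta>0$, the functions on a unit cube with bounded sup norm and bounded top-order Hölder constant are equicontinuous. This follows from Taylor's formula and the equivalence of norms on polynomials of bounded degree.

## A Proof of Theorem 4(a)

We combine coincidence counting, as in Paninski (2008), with an entropy bound of the kind used by Arias-Castro et al. (2005).

**Lemma 7 (Birthday bound).** Let $E_1,E_1',E_2,E_2',\dots$ be disjoint sets of probabilities at least $p_1,p_1',p_2,p_2',\dots$. The probability that $n$ independent draws hit both $E_i$ and $E_i'$ for no $i$ is at most
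$$2\exp\Big(-\frac14\sum_i\min\{np_i,\ np_i',\ n^2p_ip_i'\}\Big).$$

*Proof.* For a $\mathrm{Poisson}(n)$ number of draws, the sets are hit independently. For $0\le s\le t$,
$$1-(1-e^{-s})(1-e^{-t})\le e^{-\min\{s,st\}/4}.$$
Indeed, the left side is at most $2e^{-s}$, which suffices when $s\ge1$. When $s\le1$, use $1-e^{-x}\ge\frac12\min\{1,x\}$. Finally, the failure probability decreases with the number of draws, and $P(\mathrm{Poisson}(n)\le n)\ge1/2$. ∎

For a scalar function $u$, write $U=N(u-u(0))$. A *$\delta$-conflict* is a pair of grid points with $8\delta\le|U(z)-U(z')|\le b/2$.

**Lemma 8 (Conflicts produce near misses).** Fix $K$ and $\tau\le\delta<b/10$. Consider a nonrandom class of pairs $(S,u)$, with $S\subset A$, such that:

1. every unit interval contains $U(z)$ for at most $KN^{d-1}$ points $z\in S$;
2. $S$ contains at least $\Gamma N^{2d-1}$ $\delta$-conflicts;
3. the class splits into at most $e^H$ groups, within each of which the sets $S$ agree and the functions $U$ differ by at most $\delta$ on $S$.

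Outside an event of probability $2\exp(H-c\Gamma\tilde n)$, every $f$ with $\|f\|_\alpha\le L$ for which some $h_i$ occurs in the class has a near miss.

*Proof.* Fix one representative of a group. Cut $\mathbb R$ into windows of length $\delta$, and let $m_i$ count the points of $S$ whose $U$-value is in window $i$. Conflicts join windows at a bounded, nonzero offset. For each offset, the window pairs split into two matchings. Hence there are disjoint window pairs $(i,i')$, each containing a conflict, with $\sum m_im_{i'}\ge c\Gamma N^{2d-1}$.

Window $i$ has probability at least $p_i=\kappa m_iN^{-d}$. By condition 1,
$$\min\{np_i,\ np_{i'},\ n^2p_ip_{i'}\}\ge c\,m_im_{i'}N^{1-2d}\,\tilde n .$$
By Lemma 7, the sample hits both windows of some pair, except with probability $2e^{-c\Gamma\tilde n}$.

For the representative, the $U$-difference of these two observations is within $2\delta$ of $[8\delta,b/2]$. Passing to another member of the group changes it by at most $2\delta$. Noise changes it by at most $2L\sigma\le\delta$. The result lies in $[3\delta,b/2+5\delta]\subset(\tau,b)$. A union bound over the groups finishes the proof. ∎

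**Lemma 9 (No small slopes).** Let $0<\varepsilon<s_0\le b/16$ and $\tau\le b/128$, and let $n\ge CN^{\min\{\gamma,d/2\}}$. With probability at least $1-\varepsilon$, the following holds for all $f$ with $\|f\|_\alpha\le L$ and no near misses: no $|\partial_kh_i|$ takes a value in $[\varepsilon,s_0]$ on $Q$.

*Proof.* Suppose $|\partial_ku|$ takes such a value, where $u=h_i$. By equicontinuity, there are a power of two $s\in[\varepsilon/3,s_0]$ and a dyadic cube $B\subset Q$ of fixed side $\rho=\rho(\varepsilon)$ with
$$s\le|\partial_ku|\le4s\quad\text{on }B.\tag{1}$$
There are boundedly many triples $(s,B,k)$, so we may fix one.

*Suppose $n\ge CN^\gamma$.* There are at least $cN^{d-1}$ grid lines in direction $k$ through $B$. The function $U$ maps each one monotonically onto an interval of length at least $s\rho N$, inside a common interval of length $C\rho N$. By the pigeonhole principle, $cN^{d-1}$ of these images contain a common interval $I$ of length $s\rho N/2$.

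These lines carry at least $cN^d$ grid points $z$ with $U(z)$ in the lower half of $I$. On each of the lines, the preimage of $U(z)+[b/4,b/2]$ has length at least $b/(16sN)\ge1/N$, so it contains a grid point. This gives $cN^{2d-1}$ $\tau$-conflicts.

Apply Lemma 8 to all $u$ with $\|u\|_\alpha\le L_1$ that satisfy (1), taking $S=A\cap B$. Condition 1 follows from (1) and the separation of levels. The entropy bound gives $H\le C'N^{d/\alpha}$. Since $\tilde n\ge CN^{d/\alpha}$, the failure probability is small when $C$ is large.

*Suppose $n\ge CN^{d/2}$.* Each grid point $z$ in the lower half of $B$ in direction $k$ has a grid partner $z+\ell e_k\in B$ with $sN\ell\in[b/16,b/8]$. For every $u$ satisfying (1), this pair has $U$-difference in $[b/16,b/2]$, so observing it gives a near miss. The graph of these pairs has bounded degree and therefore contains $cN^d$ disjoint pairs. By Lemma 7, one of them is observed except with probability $2\exp(-c\min\{n,n^2/N^d\})$. ∎

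The next lemma adapts the corner argument of bounded component analysis (Cruces, 2010; Ahuja et al., 2023). Put $c_0=1/(4L^2)$.

**Lemma 10 (Alignment at a corner).** For every $s_0>0$, the following holds when $\tau$ is small enough. Let $\|h\|_\alpha\le L_1$, and let $S$ be a finite set within Hausdorff distance $\tau$ of $Q$. Suppose $\mathrm{IOSS}(h(S))\le2\tau$ and $|h(z)-h(z')|\ge|z-z'|/L^2-2\tau$ on $S$. Then the singular values of $Dh$ exceed $2c_0$ on $Q$. After permuting the coordinates of $h$, we also have $|\partial_kh_j(0)|<s_0$ for $k\ne j$.

*Proof.* Otherwise take counterexamples with $\tau\to0$ and $h(0)=0$. A subsequence converges in $C^1$ on $[-1,2]^d$. The limit $h$ satisfies $|h(z)-h(z')|\ge|z-z'|/L^2$ on $Q$, so its singular values there are at least $4c_0$. The set $h(Q)$ equals the product of its projections and is therefore a box.

Since $h$ is $C^1$ and bi-Lipschitz on $Q$, the matrix $Dh(0)$ maps the positive orthant onto the tangent cone of this box at $h(0)$. That cone contains no line, so it is an orthant. Extreme rays map to extreme rays, and hence $Dh(0)$ is diagonal up to permutation. Both conclusions are open in $C^1$, which is a contradiction. ∎

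**Proof of the theorem.** Fix $s_0\le\min\{b/16,c_0/(2d)\}$. Appendix B imposes one further bound on $s_0$, depending only on $d,\alpha,L$. Choose $\tau_0\le b/128$ small enough for Lemma 10.

By positivity, the latent sample $S$ is $\tau/2$-dense in $Q$ with probability $1-o(1)$. On this event, the bound $|f^*(X)-Z|\le L\sigma/N$ and the assumption $\sigma\le\tau/(8dL^2)$ show that $f^*$ passes the first two checks. It passes the third because its scaled differences are either at most $2L\sigma\le\tau$ or at least $\kappa-2L\sigma\ge b$.

On the same event, every admissible $f$ satisfies the hypotheses of Lemma 10. Apply Lemma 9 with a small $\varepsilon'$. Each off-diagonal entry $|\partial_kh_j|$ is below $s_0$ at the origin and avoids $[\varepsilon',s_0]$. Since $Q$ is connected and each row of $Dh$ has norm at least $2c_0$,
$$|\partial_kh_j|<\varepsilon'<s_0\quad(k\ne j),\qquad|\partial_jh_j|\ge c_0\qquad\text{on }Q.\tag{2}$$

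Let $q_j$ be the inverse of $t\mapsto h_j(te_j)$ on $[0,1]$, extended by constants. It is monotone and $1/c_0$-Lipschitz. Thus on $\{Z\in Q\}$,
$$|Z_j-q_j(f_j(X))|\le(d\varepsilon'+L\sigma/N)/c_0\le\varepsilon.\qquad∎$$

## B Proof of Theorem 4(b)

Work on the event where (2) holds. Fix $u=h_j$ and write $z=(t,y)$ with $t=z_j$. Let $r$ be the largest power of two not exceeding $N^{-1/\alpha}$. Then
$$Nr^\alpha\le1,\qquad Nr\to\infty,\qquad r^d\tilde n\ge cN^\eta .$$
Set $I=\lceil2d/\eta\rceil$ and $\delta_i=100^{\,i-I}\min\{b/50,\ c_0\kappa/4\}$ for $0\le i\le I$. We require $\tau_0\le\delta_0$.

A *box* is a set $J\times P$, where $J$ is a dyadic interval of length $r$ and $P\subset[0,1]^{d-1}$ is a dyadic cube of side at least $r$. We use the following terms.

- The box is a *cell* if $P$ has side $r$, and a *slab* if $P=[0,1]^{d-1}$.
- Its *parent* is obtained by replacing $P$ with its dyadic parent.
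- Its *lines* are the sets $J\times\{y\}$ with $y\in P$ a grid value.
- It is *$i$-flat* if $|U(t,y)-U(t,y')|\le\delta_i/4$ for all $t\in J$ and $y,y'\in P$.

For counting, we treat dyadic cubes of one size as a partition. Suprema are taken over closures.

**Lemma 11 (Finding a flat slab).** Fix $C_0$. With probability $1-o(1)$, the following holds for every coordinate $u$ of every admissible encoder satisfying (2). Choose one cell $J\times P$ for each $P$ of side $r$, and suppose $U$ varies by at most $C_0Nr$ on their union. Then one of these cells lies in an $I$-flat slab.

*Proof.* **Step 1: merging boxes.** Let $\mathcal B_0$ be the chosen cells. We construct families $\mathcal B_i$ of disjoint boxes with three properties:

- each box is a cell or is $i$-flat;
- the family contains at least $2^{-i}(N/2)^{d-1}$ lines;
- $U$ varies by at most $C_0Nr+i$ on the union.

Let $S_i$ be the set of grid points in $\mathcal B_i$. Cut the range of $U$ on $S_i$ into at most $CNr$ windows of length $\delta_i$. Call a point of $S_i$ *heavy* if its window contains the values of at least $\theta N^{d-1}$ points of $S_i$. Call a line *popular* if at most $\mu Nr$ of its grid points are not heavy. The constant $\mu$ is fixed in Step 2.

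At most $C\theta N^dr$ points are not heavy, so at most $C\theta N^{d-1}/\mu$ lines are not popular. Choose $\theta$ so that at least half of the lines are popular.

For each popular line, take the largest box containing it that is a cell or is $(i+1)$-flat. These boxes form $\mathcal B_{i+1}$. They are disjoint by maximality, and each contains a box of $\mathcal B_i$. Each is either an old cell or a flat box through an old line, so the three properties persist. If one of them is a slab, we are done. Otherwise every box in $\mathcal B_{i+1}$ has a parent that contains a popular line and is not $(i+1)$-flat.

**Step 2: each such parent produces conflicts.** Write $\delta=\delta_i$. We show that the parent $J\times P$ contains a cell with at least $cr^dN^{2d-1}$ $\delta$-conflicts against $S_i$.

Let $J\times\{y_0\}$ be its popular line, and put $V(t,y)=U(t,y)-U(t,y_0)$. Since the parent is not $(i+1)$-flat, $|V|$ exceeds $12\delta$ somewhere on it. By continuity, some $y^*$ satisfies $\max_{t\in J}|V(t,y^*)|=12\delta$. Take a cell $J\times Y$ in the parent with $y^*\in\overline Y$. Let $s\le s_0$ be the largest value of any $|\partial_{y_k}u|$ on this cell. We distinguish two cases according to a constant $K_0\ge1$.

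*Case 1: $sNr>K_0$.* Rescale the cell to the unit cube. For the maximizing $k$, the function $\partial_{y_k}u/s$ has sup norm one. Its top-order Hölder constant is at most $L_1r^{\alpha-1}/s\le L_1$. By interpolation, $|\partial_{y_k}u|\ge s/2$ on a subcube $J'\times Y'$ of side $c_1r$, where $c_1$ depends only on $d,\alpha,L$. We now fix $K_0=8L_1/c_1$ and require $s_0\le c_0c_1/(12d)$ and $\mu\le c_1/12$.

There are at least $cNr$ levels $t_0$ in the middle third of $J'$ with $(t_0,y_0)$ heavy. Fix one and put $v=U(t_0,y_0)$. Fix grid values in $Y'$ for all coordinates of $y$ except $y_k$. Let $\bar y$ be the resulting point with $y_k$ at the center of its range. Then
$$|U(t_0,\bar y)-v|\le12\delta+dsNr\le2ds_0Nr .$$
Since $|\partial_tU|\ge c_0N$, some $\bar t$ within $c_1r/6$ of $t_0$ has $U(\bar t,\bar y)=v$.

At least $csNr$ levels $t$ satisfy $|t-\bar t|\le c_1sr/(8L_1)$. They lie in $J'$ and have $|U(t,\bar y)-v|\le c_1sNr/8$. Moving $y_k$ to the two ends of its range raises and lowers $U$ by at least $c_1sNr/4$. Since $c_1sNr/8\ge1$, this motion sweeps through $v+[b/5,2b/5]$. The preimage of that interval has length at least $b/(5sN)$ and contains at least $c/s$ levels.

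Multiplying the counts, the cell has at least
$$c\,(Nr)^{d-2}\,(sNr)\,s^{-1}=c(Nr)^{d-1}$$
grid points with values in $v+[b/5,2b/5]$. Each conflicts with the $\theta N^{d-1}$ or more points in the window of $v$. A window corresponds to boundedly many $t_0$, so summing over $t_0$ gives $cr^dN^{2d-1}$ conflicts.

*Case 2: $sNr\le K_0$.* On the cell we have $|V|\le12\delta+dK_0$. After rescaling, the top-order Hölder constant of $V$ is at most $2L_1Nr^\alpha\le2L_1$. By interpolation, $|V|\in[10\delta,14\delta]$ on a subcube of side $c_2r$. Require also $\mu\le c_2/4$. Then at least $c(Nr)^d$ grid points $(t,y)$ of the subcube have $(t,y_0)$ heavy. Each conflicts with every point in the window of $(t,y_0)$. This again gives $cr^dN^{2d-1}$ conflicts.

**Step 3: the number of boxes must fall.** Put $k_i=|\mathcal B_i|$, so that $k_{i+1}\le k_i$. Suppose $k_{i+1}>k_iN^{-\eta/2}$.

A parent has $2^{d-1}$ children, there are $O(\log N)$ sizes, and distinct parents of one size are disjoint. Step 2 therefore supplies $\ell$ distinct cells, where
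$$ck_iN^{\eta/2}/\log N\le\ell\le k_i .$$
Let $S$ consist of $S_i$ and the grid points of these cells. Condition 2 of Lemma 8 holds with $\Gamma=cr^dk_iN^{\eta/2}/\log N$. Condition 1 follows from $|\partial_tu|\ge c_0$.

For condition 3, the boxes and cells can be listed with $Ck_i\log N$ bits. On a cell, $U$ can be described within $\delta_i/2$ using $C\log N$ bits: split the cell into boundedly many subcubes and round the Taylor coefficients on each. On an $i$-flat box, it suffices to describe $U$ within $\delta_i/4$ along one line, at the same cost. Thus $H\le Ck_i\log N$.

Steps 1 and 2 are deterministic. So for each $i$ and each value of $k_i$, we may apply Lemma 8 to all pairs $(S,u)$ that arise in this way from functions with $\|u\|_\alpha\le L_1$ satisfying (2). The failure probability is at most
$$2\exp\big(Ck_i\log N-ck_iN^{\eta/2}/\log N\big).$$
These bounds sum to $o(1)$. Outside the failure event, an admissible encoder has $k_{i+1}\le k_iN^{-\eta/2}$ until a slab appears. Since $k_0<N^d$ and every $k_i\ge1$, a slab appears by stage $I$. ∎

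**Proof of the theorem.** By (2) and $ds_0\le c_0/2$, the surface $\{u=u(1/2,0)\}$ has a point above every $y$. Above each $P$ of side $r$, choose a cell that meets this surface. Then $U$ varies by $O(Nr)$ on their union, and Lemma 11 gives an $I$-flat slab.

On any slab adjacent to a flat one, $U$ varies by $O(Nr)$, because $u$ is Lipschitz. Lemma 11 shows that this slab is also $I$-flat. By induction every slab is, and so
$$|U(t,y)-U(t,y')|\le\delta_I/4\qquad\text{for all }(t,y),(t,y')\in Q.\tag{3}$$

On $\{Z\in Q\}$, the value $N(f_j(X)-u(0))$ therefore lies within $\delta_I/4+L\sigma<c_0\kappa/2$ of $U(Z_j,0)$. The values of $U(\cdot,0)$ at the levels are monotone and at least $c_0\kappa$ apart. Hence a monotone step function of $f_j(X)$ equals $Z_j$. ∎

## C Proof of Corollary 5

Take $\tau=\tau_0$ from Theorem 4 with $\eta=1$. Distinct points in the support of $f(X)$ are at least $\kappa/(L^2N)=2b/N$ apart.

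Suppose $N|f_i(x)-f_i(x')|\in(\tau,b)$ for two support points. Replace coordinate $i$ of $f(x)$ by $f_i(x')$. The resulting point is within $\tau/N$ of some encoded support point, whose distance from $f(x)$ then lies in $(0,2b/N)$. This is impossible.

So $f$ is admissible for every sample that exhausts the support. As $n\to\infty$, the sample does so with probability tending to one. Theorem 4(b), with $\varepsilon=1/2$, shows that $f$ is exactly disentangled, and its proof gives (3).

If the support of $f(X)$ is a product, distinct values of $f_j(X)$ are at least $2b/N$ apart. By (3), $f_j(X)$ is then constant on each level of $Z_j$. ∎

## D Proof of Theorem 6

Part (a) uses the second-moment method (Ingster and Suslina, 2003; Paninski, 2008). The distributions are curved analogues of the hidden-direction mixtures of Diakonikolas et al. (2017).

### D.1 Two families of models

We may assume $\sigma\le1/10$. We may also assume $\alpha\ge2$, since the maps built for $\alpha=2$ are small $C^2$ perturbations of affine maps and serve for all smaller $\alpha$. Then $\gamma\le d/2$. After decreasing $\eta$ if necessary, we may take $n=\lfloor N^{\gamma-\eta}\rfloor\to\infty$.

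Put $\beta=2$ if $\alpha\le d$, and $\beta=d$ otherwise. Let $\zeta=\min\{\eta/(3d),1/(3\alpha)\}$. In this appendix, $r$ is a power of two within a factor of two of $N^{\zeta-1/\alpha}$.

Write $x=(t,y)$. Let $\nu$ be the product of Lebesgue measure on $t\in[0,1)$ and the uniform law on $y\in\{0,1/N,\dots,1-1/N\}^{d-1}$. In the perturbation estimates, distances are measured on the torus $\mathbb T^d$.

**The random perturbation.** Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to one on the ball of radius $1/4$, and supported in the ball of radius $1/2$. For each dyadic $s\in[r,1/2]$ and each center $p$ in the mesh of spacing $s/(8d)$ on $\mathbb T^d$, take the $d+1$ bumps
$$\chi\Big(\frac{x-p}s\Big),\qquad\frac{(x-p)_k}s\,\chi\Big(\frac{x-p}s\Big)\quad(k=1,\dots,d).$$
Multiply each by $a(s)=N^{-1}(s/r)^\beta$ and by an independent uniform variable on $[-1,1]$. Let $G$ be the sum. Bumps of one scale overlap boundedly and $\beta\le\alpha$, so
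$$\|G\|_\infty+\|G\|_\alpha\le CN^{-1}r^{-\alpha}\log N=o(1).$$

**The levels.** We define a set $\mathcal L\subset\mathbb R$ and a function $\psi\ge0$ supported within $\sigma/10$ of it.

If $\alpha\le d$, let $\mathcal L=\mathbb Z$, and let $\psi$ be smooth and $1$-periodic with mean one.

If $\alpha>d$, let $\mathcal L$ consist of independent uniform points in the intervals $[2i-0.6,2i+0.6]$, $i\in\mathbb Z$, together with the midpoints of consecutive ones. Its gaps lie in $[0.4,1.6]$, and its intensity is bounded above and below by absolute constants. Set
$$\psi(w)=\frac{\mathbf 1\{\operatorname{dist}(w,\mathcal L)\le\sigma/10\}}{P(\operatorname{dist}(w,\mathcal L)\le\sigma/10)}.$$
Then $\psi$ is bounded and $E\psi(w)=1$. Its restrictions to the intervals $[i,i+1)$ with $i$ in one residue class modulo 6 are independent.

In both cases, the integral of $\psi$ around each point of $\mathcal L$ lies between two absolute constants.

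**The models.** For a small $\varepsilon_1=\varepsilon_1(d,\alpha)$, put
$$u_0(x)=t,\qquad u_1(x)=t+\varepsilon_1\sin(2\pi t)\sin(2\pi y_1).$$
For $\omega\in\{0,1\}$, let $v=u_\omega+G$. Let $X$ have density proportional to $\psi(3Nv)$ with respect to $\nu$. Define
$$f^*(x)=\big((1+\sigma)v(x)-\sigma/2,\ y\big),\qquad F=(f^*)^{-1}.$$
Both maps have norm at most 2 when $\varepsilon_1$ is small.

The levels of the first factor are the numbers $(1+\sigma)\ell/(3N)-\sigma/2$, for $\ell\in\mathcal L$, that lie in $[-\sigma,1+\sigma]$. Obtain $Z$ by rounding the first coordinate of $f^*(X)$ to the nearest level. Then $|X-F(Z)|\le\sigma/N$.

For every $y$, the first coordinate of $f^*$ ranges from $-\sigma/2+o(1)$ to $1+\sigma/2+o(1)$. Every grid point in $Q$ thus has unnormalized mass of order $N^{-d}$, and the total mass is of order one, with absolute constants. So Definition 1 holds.

### D.2 Reduction to a second moment

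Let $P_\omega$ be the law of a Poisson process with intensity $\lambda\psi(3Nv)\,d\nu$, averaged over $G$ and $\psi$. Here $\lambda=Cn$, with $C$ large enough that there are at least $n$ points with probability $1-o(1)$. Given the model and their number, the points are i.i.d. copies of $X$.

Let $P_*$ be the Poisson law with intensity $\lambda\nu$, and put $\phi=\psi-1$. Given the model, the likelihood ratio against $P_*$ is $\exp(-\lambda\int\phi(3Nv)\,d\nu)\prod_a\psi(3Nv(X_a))$. Hence
$$1+\chi^2(P_\omega,P_*)=Ee^{\lambda W},\qquad W=\int\phi(3Nv)\,\phi'(3Nv')\,d\nu,$$
where primes denote an independent copy. We will prove
$$Ee^{\lambda W}\le1+o(1).\tag{4}$$
It follows that $P_0$ and $P_1$ have total variation distance $o(1)$.

To deduce (a), apply an estimator to $n$ of the points and obtain $\hat f$. Accept $\omega=0$ if there are a permutation $\pi$ and monotone functions $q_j$ with $|x_j-q_j(\hat f_{\pi(j)}(x))|\le2\varepsilon_0$ for all $j$ and all observed $x\in[1/8,7/8]^d$. Under $P_0$, this test accepts almost surely whenever $\hat f$ is $\varepsilon_0$-disentangled.

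Under $P_1$, suppose $\hat f$ is $\varepsilon_0$-disentangled and the test accepts. Then $u_1$ and some $x_j$ are both within $2\varepsilon_0$ of monotone functions of the same coordinate of $\hat f$. So $\Delta u_1\,\Delta x_j$ has a single sign over all observed pairs in the region for which both increments exceed $4\varepsilon_0$ in size.

However, $\nabla u_1$ is parallel to no axis at $(1/4,1/2,\dots,1/2)$. For small $\varepsilon_0$ and each $j$, there are therefore fixed balls that supply pairs of both signs. All of these balls are hit with probability $1-o(1)$.

An estimator with success probability $1/2+c$ under every model would thus distinguish $P_0$ from $P_1$. It remains to prove (4).

### D.3 Small-ball estimates

The following lemma is an elementary version of local nondeterminism (Berman, 1973).

**Lemma 12.** Consider points $x_1,\dots,x_\ell$ and, in (ii), also points $x_1',\dots,x_\ell'$. Let $\rho_a$ be the distance from $x_a$ to the points of smaller index, capped at $1/2$. For any targets $w_a$ and any $K\ge1$:

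(i) if $\beta=2$, then
$$P\big(|\nabla G(x_a)-w_a|\le K/(Nr)\text{ for all }a\big)\le\prod_a\min\{1,CKr/\rho_a\}^d;$$

(ii) if $\beta=d$, then
$$P\big(|G(x_a)-G(x_a')-w_a|\le1/N\text{ for all }a\big)\le\prod_a\min\Big\{1,\frac{C(r/\rho_a)^d}{|x_a-x_a'|}\Big\}.$$

*Proof.* Discard the constraints whose factor is one. The remaining indices have $\rho_a\ge r$. For each, choose a scale $s\in(\rho_a/2,\rho_a]$ and a center within $s/8$ of $x_a$. The corresponding bumps vanish near all points of smaller index.

In (i), select the $d$ linear bumps. After scaling, their gradients at $x_a$ form the matrix $(a(s)/s)I_d$.

In (ii), select a bump whose values at $x_a$ and $x_a'$ differ by at least $c|x_a-x_a'|$. If $x_a'$ is outside the support, the first bump works. Otherwise one exists because, in rescaled coordinates $w,w'$, we have $\chi(w)=1$ and
$$|w-w'|\le|w\chi(w)-w'\chi(w')|+|\chi(w)-\chi(w')|.$$

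Condition on all unselected coefficients. The constrained quantities are affine functions of the selected ones, with a triangular matrix and nonzero diagonal. Bounding their joint density by the reciprocal determinant gives both claims. ∎

A ball of radius $R\ge1/N$ has $\nu$-measure at most $CR^d$. Summing over dyadic annuli around the earlier points gives
$$\int\min\{1,R/\rho_a\}^d\,d\nu(x_a)\le CaR^d\log N\qquad(R\ge1/N).\tag{5}$$

### D.4 Proof of (4) when $2\le\alpha\le d$

Let $K=N^\zeta$ and $T=\nu\{x:|\nabla G(x)-\nabla G'(x)|\le K/(Nr)\}$. We first show that
$$|W|\le CT+o(N^{-d}),\tag{6}$$
uniformly in $G,G'$. Summing over scales gives
$$|\nabla G|\le CN^{-1}r^{-2}\le CN^{-2\zeta},\qquad|D^jG|\le C_jN^{-1}r^{-j}\log N\quad(j\ge2).$$

Define the cutoff $g=\chi(Nr(\nabla G-\nabla G')/K)$. It satisfies $|D^jg|\le C_jr^{-j}$. The part of $W$ weighted by $g$ is at most $CT$ in absolute value.

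In the remaining part, expand $\phi$ in its Fourier series, which has no constant term. Dropping the frequencies above $N^\zeta$ costs less than any power of $N$. Poisson summation over the $y$-lattice reduces the rest to integrals
$$\int_{\mathbb T^d}(1-g)\,e^{2\pi i\Phi}\,dx,\qquad\Phi=N\big(3(k+k')u_\omega+l\cdot y+3kG+3k'G'\big),$$
where $1\le|k|,|k'|\le N^\zeta$ and $l\in\mathbb Z^{d-1}$.

If $(k+k',l)=0$, put $\Lambda=c|k|K$. Otherwise put $\Lambda=cNr|(k+k',l)|$. In both cases, on the support of $1-g$,
$$|\nabla\Phi|\ge\Lambda/r,\qquad|D^j\Phi|\le C_j\Lambda r^{-j}\quad(j\ge2).$$
In the first case the gradient bound comes from the cutoff. In the second it holds because $\partial_tu_\omega\ge1/2$ and $|k\nabla G+k'\nabla G'|=o(1)$. The bounds on higher derivatives use $K\ge\log N$ and $Nr\ge N^\zeta\log N$.

The field $\nabla\Phi/|\nabla\Phi|^2$ therefore has $j$th derivatives bounded by $C_jr^{1-j}/\Lambda$. Integrating by parts $M$ times bounds each integral by $C_M\Lambda^{-M}$. For large $M$, the sum over $k,k',l$ is $o(N^{-d})$. This proves (6).

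Now write $T^\ell$ as an $\ell$-fold integral, condition on $G'$, and apply Lemma 12(i). Integrating from the last point to the first with (5) gives
$$ET^\ell\le\ell!\,\big(C(Kr)^d\log N\big)^\ell .$$
Here $\gamma=d/\alpha$, so $\lambda(Kr)^d\log N\le CN^{2d\zeta-\eta}\log N\to0$. Since also $\lambda\le N^d$, summing the exponential series proves (4).

### D.5 Proof of (4) when $\alpha>d$

Here $\lambda=o(N)$. Condition on $v,v'$ and define
$$M_{ii'}=\nu\{3Nv\in[i,i+1),\ 3Nv'\in[i',i'+1)\}.$$
Split $W=\sum W_{ii'}$ accordingly, so that $|W_{ii'}|\le CM_{ii'}$. The row and column sums of $M$ are at most $C/N$, and hence so is its operator norm.

Restrict $i$ and $i'$ to fixed residue classes modulo 6. A product of terms $W_{ii'}$ has mean zero if some row index or column index occurs exactly once. Otherwise its mean is at most the product of the numbers $CM_{ii'}$.

Let $\xi_i,\xi'_{i'}$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero, and all their higher moments are at least one. So every moment of the restricted sum is at most the corresponding moment of $C\sum M_{ii'}\xi_i\xi'_{i'}$.

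By Hoeffding's lemma, replacing $\xi$ and $\xi'$ in turn by suitably scaled Gaussian vectors can only increase the exponential moment. For independent standard Gaussian vectors $g,g'$ and a matrix $B$ with $\|B\|_{\rm op}\le1/2$,
$$Ee^{g^\top Bg'}=\det(I-B^\top B)^{-1/2}\le e^{\|B\|_F^2}.$$
This applies because $\lambda=o(N)$. Hölder's inequality over the 36 pairs of residue classes now gives
$$E[e^{\lambda W}\mid v,v']\le\exp\Big(C\lambda^2\sum M_{ii'}^2\Big)\le\exp(C\lambda^2T),$$
where
$$T=(\nu\otimes\nu)\{(x,x'):|v(x)-v(x')|\le1/N,\ |v'(x)-v'(x')|\le1/N\}.$$

To bound $ET^\ell$, condition on $v$ and apply Lemma 12(ii) to $G'$. The factor for index $a$ is at most
$$\frac{C\min\{1,r/\rho_a\}^d}{\max\{|x_a-x_a'|,1/N\}}+\mathbf 1\{|x_a-x_a'|\le1/N\}.$$
For each lattice value of the $y$-part of $x_a'$, the constraint on $v$ confines its $t$-part to an interval of length $C/N$. Integrating over $x_a'$ therefore gives at most
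$$C\min\{1,r/\rho_a\}^d\,N^{-1}\log N+CN^{-d}.$$
By (5) and $N^{-d}\le r^d/N$, integrating next over $x_a$ gives at most $Car^dN^{-1}\log^2N$. Proceeding from the last index to the first,
$$ET^\ell\le\ell!\,\big(Cr^dN^{-1}\log^2N\big)^\ell .$$
Here $2\gamma=1+d/\alpha$, so $\lambda^2r^dN^{-1}\log^2N\le CN^{d\zeta-2\eta}\log^2N\to0$. This proves (4) and completes part (a).

### D.6 Proof of part (b)

Let $Z$ be uniform on $\{0,1/N,\dots,1\}^d$, and let $z_0$ be a grid point near the center. Compare the noiseless models with
$$F_0(z)=z,\qquad F_1(z)=z+\frac2N\,\chi\Big(\frac{z-z_0}\rho\Big)e_1,\qquad\rho=CN^{-1/\alpha}.$$
Both satisfy Definition 1 when $C$ is large. Their samples can be coupled to agree except with probability $O(n\rho^d)=o(1)$.

Suppose one encoder were exactly disentangled in both models. The grid points outside the bump force the same encoded coordinate to represent $Z_1$ in both, with the same orientation. Take an outside point $x'$ whose first coordinate is $(z_0)_1+1/N$. The observation $z_0+2e_1/N$ has a larger first factor than $x'$ under $F_0$, and a smaller one under $F_1$. The encoder cannot respect both orders.

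The success probabilities of any estimator under the two models therefore sum to at most $1+o(1)$. ∎
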